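\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bA}{\mathbf{A}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
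\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bzeros}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\St}{\mathrm{St}(n,p)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower Bounds for the Symplectic Euler Method with Damped
Constraints on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Gulliksson, Oleynik, \"Ogren and Bakhshandeh-Chamazkoti minimize over the
Stiefel manifold by applying symplectic Euler to a dynamical system with
damped constraints. We bound the worst-case asymptotic rate of their
iteration on eigenvalue problems with condition number $\kappa$, for every
constant choice of time step, damping and stiffness matrix. Locally, order
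$\kappa^{1/2}$ iterations per digit suffice. If the iteration must converge
from all feasible starts whose position and velocity lie in a fixed
neighbourhood of the solution, then order $\kappa^{2/3}$ is necessary.
If it must converge from arbitrarily distant starts at rest, then order
$\kappa$ is necessary. These lower bounds hold for any number $p<n$ of
eigenvectors. For $p=1$ they are attained, where convergence means that the
first-order optimality conditions hold in the limit.\\
\textbf{Keywords}: Damped constraints; Stiefel manifold; Symplectic Euler;
Lower bounds; Periodic orbits.

\section{Introduction}

We study how fast the Lagrange approach of \cite{GOOB} can be made. In that
approach the iterates may leave the Stiefel manifold, and the constraint
residual is driven to zero by a damped oscillator. The method has a time step
$h$, a damping $\eta$ and a stiffness matrix $\bK$. The analysis in
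\cite{GOOB} concerns local stability in continuous time, and the choice of
optimal parameters is left open. The experiments there are not local. Some
use random initial velocities, and others start from matrices with entries
of size $100$.

We measure speed by the asymptotic number $\cT$ of iterations needed to
reduce the error by a fixed factor, in the worst case over eigenvalue
problems with spectral width at most $1$ and gap at least $1/\kappa$. The
parameters are constant, and the unknown and the constraints have the same
damping, as in the algorithm of \cite{GOOB}. The best $\cT$ depends on where
the iteration is required to converge.
\begin{enumerate}
\item With no requirement beyond the linearization, it has order
$\kappa^{1/2}$ (Theorem~\ref{thm:local}). This is the classical heavy-ball
rate, see \cite{Polyak}.
\item If all starts on the manifold within distance $r\le1$ of a minimizer,
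with any velocity of norm at most $r$, must converge, then $\cT$ has order at
least $(r^2\kappa)^{2/3}$. Faster parameters lead to a periodic orbit or to
loss of rank (Theorem~\ref{thm:near}).
\item If all large multiples of orthonormal matrices, started at rest, must
converge, then $\cT$ has order at least $\kappa$, the order for gradient
descent. Faster parameters lead to exponential divergence or to loss of rank
(Theorem~\ref{thm:far}).
\end{enumerate}
For one eigenvector, Theorems~\ref{thm:nearup} and~\ref{thm:farup} show that
the exponents $2/3$ and $1$ are attained, with convergence in the sense of
Definition~\ref{def:conv}. The constants do not depend on the dimension.

Damping the constraints is known in mechanics as Baumgarte stabilization
\cite{Baumgarte}, and the difficulty of choosing its parameters is discussed
in \cite{ACR}. Cycles were used to disprove convergence of the unconstrained
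heavy-ball method in \cite{LRP}. The closest earlier result is that of
Goujaud, Taylor and Dieuleveut \cite{GTD}, from whom we take the form of our
lower bounds: every parameter choice is either slow on a linear model or
fails somewhere in the problem class. See \cite{PT} for other
discretizations, and \cite{Verlet} for long cycles at weak damping and
corrected energies for analytic objectives. In these unconstrained examples
the cycles come from a non-quadratic objective. Our objective is a quadratic
form in two variables, and the cycles come from the discrete Lagrange
parameter. For local $\sqrt\kappa$ rates with retractions see \cite{DuShi},
and for infeasible methods based on a penalty gradient see \cite{AP,Landom}.

\section{The symplectic Euler with Damped Constraints}

Let $1\le p<n$ and $\St=\{\bX\in\R^{n\times p}\mid\bX^\top\bX=\bI\}$. The
norm $\|\cdot\|$ is the Euclidean or Frobenius norm. For a symmetric $\bA$ we
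consider
\[
\min_{\bX\in\St}\ \tfrac12\,\mathrm{tr}(\bX^\top\bA\bX).
\]
Let $h,\eta>0$ and let $\bK$ be a symmetric $p\times p$ matrix with positive
entries. With $\bG_k=\bA\bX_k$ and $\odot$ the Hadamard product, the
iteration of \cite{GOOB} is
\begin{equation}\label{eq:scheme}
\begin{array}{l}
\bT_k=\bK\odot(\bX_k^\top\bX_k-\bI)-\bG_k^\top\bX_k-\bX_k^\top\bG_k
 +2\bV_k^\top\bV_k,\\[2pt]
\bX_k^\top\bX_k\bM_k+\bM_k\bX_k^\top\bX_k=\bT_k,\\[2pt]
\bV_{k+1}=\bV_k-h(\bG_k+\bX_k\bM_k+\eta\bV_k),\\[2pt]
\bX_{k+1}=\bX_k+h\bV_{k+1}.
\end{array}
\end{equation}
The Sylvester equation has a unique solution exactly when $\bX_k$ has full
column rank, and then $\bM_k$ is symmetric. The force
$\bPsi=\bG+\bX\bM$ satisfies
\begin{equation}\label{eq:force}
\bX^\top\bPsi+\bPsi^\top\bX=\bK\odot(\bX^\top\bX-\bI)+2\bV^\top\bV.
\end{equation}

\begin{definition}[Breakdown and Convergence]\label{def:conv}
The iteration \textit{breaks down} if some $\bX_k$ is rank deficient. It
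\textit{converges} if it does not break down and $\bV_k\to\bzeros$,
$\bX_k^\top\bX_k\to\bI$ and $(\bI-\bX_k\bX_k^\top)\bA\bX_k\to\bzeros$.
\end{definition}

Adding $\lambda\bI$ to $\bA$ subtracts $\lambda\bI$ from $\bM_k$ and leaves
the iterates unchanged. Thus all our examples can be made positive definite.
A scaling of $\bA$ is absorbed by scaling $h,\eta,\bK$ and $\bV_0$. For
$\kappa\ge1$ we therefore let $\cA_\kappa$ be the set of symmetric matrices
with eigenvalues
\[
0=\lambda_1\le\dots\le\lambda_n\le1,\qquad
\lambda_{p+1}-\lambda_p\ge1/\kappa .
\]
We write
\[
\delta=\eta h,\qquad\beta=1-\delta,\qquad\sigma=h^2\bK_{11}.
\]
The letter $C$, and the constants in $\cO(\cdot)$, are positive absolute
constants that may change from line to line. By $x\asymp y$ we mean
$y/C\le x\le Cy$.

\section{Eigenvalues of the Jacobian and the Asymptotic Rate}

Put $P_a(z)=z^2-(1+\beta-a)z+\beta$.

\begin{lemma}\label{lem:jac}
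At a minimizer $\hat\bX$ with $\bV=\bzeros$, the eigenvalues of the Jacobian
of \eqref{eq:scheme} are the roots of $P_a$ for
$a=h^2(\lambda_j-\lambda_i)$, $i\le p<j$, for $a=h^2\bK_{ij}$, $i\le j\le p$,
and, $p(p-1)/2$ times, for $a=0$.
\end{lemma}
\begin{proof}
At this point $\bPsi=\bzeros$, $\hat\bM=-\hat\bX^\top\bA\hat\bX$, and the
derivative of $\bPsi$ in $\bV$ vanishes. Write
$\Delta\bX=\hat\bX(\bS+\bW)+\bX_\perp\bY$ with $\bS$ symmetric, $\bW$ skew
and $[\hat\bX\ \bX_\perp]$ orthogonal. Differentiating \eqref{eq:force} and
$\bX^\top\bPsi-\bPsi^\top\bX=\bX^\top\bX\bM-\bM\bX^\top\bX$ gives the first
of the relations
\[
\hat\bX^\top\mathrm d\bPsi=\bK\odot\bS+(\bS\hat\bM-\hat\bM\bS),\qquad
\bX_\perp^\top\mathrm d\bPsi=\bX_\perp^\top\bA\bX_\perp\bY+\bY\hat\bM ,
\]
and the second is immediate. Hence $\mathrm d\bPsi$ is block triangular with
eigenvalues $\bK_{ij}$, $0$ and $\lambda_j-\lambda_i$. The linearized
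iteration is $\Delta\bX_{k+1}-(1+\beta)\Delta\bX_k+\beta\Delta\bX_{k-1}
=-h^2\,\mathrm d\bPsi(\Delta\bX_k)$.
\end{proof}

The roots of $P_0$ are $1$, which corresponds to moving within the set of
minimizers, and $\beta$, which is the product of the roots of every $P_a$.
The worst-case rate over $\cA_\kappa$ is thus the following.

\begin{definition}[Asymptotic Rate]
Let $\rho$ be the largest modulus of a root of $P_a$ for
$a\in[h^2/\kappa,h^2]\cup\{h^2\bK_{ij}\}$. We put $\cT=1/(1-\rho)$ if
$\rho<1$, and $\cT=\infty$ otherwise. Note that $\cT\ge1$.
\end{definition}

\begin{lemma}\label{lem:rate}
If $\cT<\infty$ then $h<2$, $\sigma<4$ and
\begin{equation}\label{eq:rate}
\frac1\cT\le\min\Big\{\delta,\ \frac{2h^2}{\kappa\delta}\Big\}.
\end{equation}
If $\delta\le1$ and all the above values of $a$ lie in $[\delta^2,1]$, then
$\cT\le2/\delta$.
\end{lemma}
\begin{proof}
If $\rho<1$ then $|\beta|<1$ and $P_a(-1)=2+2\beta-a>0$, so $a<4$. Also
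$\rho\ge\sqrt{|\beta|}\ge1-\delta$. For the roots $z_1,z_2$, the numbers
$1-z_i$ have sum $\delta+a$ and product $a$. One of them has modulus at least
$\delta/2$, so the other has modulus at most $2a/\delta$. Taking
$a=h^2/\kappa$ gives \eqref{eq:rate}. In the last case
$(1-\sqrt\beta)^2\le a\le(1+\sqrt\beta)^2$, so both roots have modulus
$\sqrt\beta\le1-\delta/2$.
\end{proof}

Multiplying the two bounds in \eqref{eq:rate} we recover the rate of
\cite{Polyak}.

\begin{theorem}\label{thm:local}
All parameters satisfy $\cT\ge\sqrt{\kappa/8}$. The choice $h=1$,
$\eta=\kappa^{-1/2}$, $\bK_{ij}=1$ gives $\cT\le2\sqrt\kappa$.
\end{theorem}

\section{Identities for the Discrete System}

\subsection{The Constraint Equation}

Let $\bx_k$ and $\bd_k$ be the first columns of $\bX_k$ and $h\bV_k$, and put
$\bx_{-1}=\bx_0-\bd_0$, so that $\bd_k=\bx_k-\bx_{k-1}$. Define
\[
s_k=\|\bx_k\|^2,\quad c_k=s_k-1,\quad q_k=\|\bd_k\|^2,\quad
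w_k=2\ip{\bx_{k-1}}{\bd_k}.
\]
The $(1,1)$ entry of \eqref{eq:force} gives
$w_{k+1}=2\beta\ip{\bx_k}{\bd_k}-\sigma c_k-2q_k$. Since
$2\ip{\bx_k}{\bd_k}=w_k+2q_k$, we have
\begin{equation}\label{eq:w}
w_{k+1}=\beta w_k-2\delta q_k-\sigma c_k,\qquad s_k=s_{k-1}+w_k+q_k .
\end{equation}
The second relation holds for every sequence. With it, the first is
equivalent to
\begin{equation}\label{eq:radial}
c_{k+1}-(1+\beta-\sigma)c_k+\beta c_{k-1}=q_{k+1}-(1+\delta)q_k .
\end{equation}
In continuous time the constraint oscillator is unforced. Here it is forced
by the kinetic energy. The factor $1+\delta$ on the right gives a criterion
for divergence.

\begin{lemma}\label{lem:barrier}
The numbers $Z_k=w_k+(2\delta+\sigma)s_{k-1}+\sigma/\delta$ satisfy
\begin{equation}\label{eq:Z}
Z_{k+1}=(1+\delta)Z_k-\big(2\delta^2+(1+\delta)\sigma\big)s_{k-1}.
\end{equation}
If some $Z_j<0$, then the iteration breaks down or
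\begin{equation}\label{eq:div}
\limsup_{k\to\infty}\,(1+\eta h)^{-k/2}\|\bX_k\|>0 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:w},
$Z_{k+1}=(1+\delta)(w_k+\sigma/\delta)+2\delta s_{k-1}$, which is
\eqref{eq:Z}. Hence $Z_k\le(1+\delta)^{k-j}Z_j$ for $k\ge j$. On the other
hand $Z_k\ge w_k\ge-s_k-3s_{k-1}$.
\end{proof}

\subsection{The Energy}

Let $p=1$, $\by_k=\bx_k/\|\bx_k\|$ and
$\bg(\by)=\bA\by-\ip{\by}{\bA\by}\by$. Put
\[
\bg_k=h^2\bg(\by_k),\quad
\bb_k=\sqrt{s_k}\,(\bI-\by_k\by_k^\top)\bd_k,\quad
\bff_k=\sqrt{s_k}\,(\bI-\by_k\by_k^\top)\bd_{k+1}.
\]
The part of the velocity update orthogonal to $\bx_k$ is
\begin{equation}\label{eq:tang}
\bff_k=(1-\delta)\bb_k-s_k\bg_k ,
\end{equation}
and the part along $\bx_k$ is \eqref{eq:radial}. A sequence of nonzero
vectors therefore solves \eqref{eq:scheme} if and only if it solves
\eqref{eq:radial} and \eqref{eq:tang}.

Let $\tau_k=\ip{\bx_{k-1}}{\bx_k}=s_{k-1}+w_k/2$ and
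$t_k=s_{k-1}s_k-\tau_k^2$. Then $\|\bb_k\|^2=t_k$ and
$\|\bff_k\|^2=t_{k+1}$. When they make sense, we define
\[
U_k=\frac{h^2\ip{\bx_{k-1}}{\bA\bx_k}}{\tau_k},\qquad
\gamma_k=\sqrt{1-t_k},\qquad E_k=U_k+2-2\gamma_k .
\]
Splitting $\bA\bx_k$ along $\by_k$ and its complement gives
\begin{equation}\label{eq:U}
U_{k+1}-\frac{\ip{\bg_k}{\bff_k}}{\tau_{k+1}}=h^2\ip{\by_k}{\bA\by_k}
=U_k+\frac{\ip{\bg_k}{\bb_k}}{\tau_k}.
\end{equation}

\begin{lemma}\label{lem:energy}
Assume that \eqref{eq:tang} holds for some real $\delta$, that
$\tau_k,\tau_{k+1}>0$ and that $t_k,t_{k+1}\le1/2$. Then
\begin{align*}
E_{k+1}-E_k={}&-\delta\Big\langle\bb_k,\frac{\bb_k}{\gamma_k}
 +\frac{\bff_k}{\gamma_{k+1}}\Big\rangle
 +\ip{\bg_k}{\bb_k}\Big(\frac1{\tau_k}-\frac{s_k}{\gamma_k}\Big)\\
&+\ip{\bg_k}{\bff_k}\Big(\frac1{\tau_{k+1}}-\frac{s_k}{\gamma_{k+1}}\Big)
 +\cO\big((\|\bb_k\|+\|\bff_k\|)\|\bff_k-\bb_k\|^3\big).
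\end{align*}
\end{lemma}
\begin{proof}
The function $2-2\sqrt{1-\|\bb\|^2}$ has gradient
$2\bb/\sqrt{1-\|\bb\|^2}$ and third derivative $\cO(\|\bb\|)$. By the
trapezoidal rule, $2\gamma_k-2\gamma_{k+1}$ equals
$\ip{\bff_k-\bb_k}{\bb_k/\gamma_k+\bff_k/\gamma_{k+1}}$ up to the stated
error. Insert \eqref{eq:tang} and add $U_{k+1}-U_k$ from \eqref{eq:U}.
\end{proof}

\subsection{The two-dimensional Eigenvalue Problem}\label{sec:plane}

Let $n=2$, $p=1$, $\bA=\mathrm{diag}(0,\lambda)$ and $a=h^2\lambda$. Up to a
shift this is the planar example of \cite{GOOB}. Write
\[
\bx_k=\sqrt{s_k}\,(\cos\theta_k,\sin\theta_k)^\top,\quad
\phi_k=\theta_k-\theta_{k-1},\quad
\ell_k=\sqrt{s_{k-1}s_k}\,\sin\phi_k .
\]
The vectors $\bb_k,\bff_k,\bg_k$ are $(-\sin\theta_k,\cos\theta_k)^\top$
times $\ell_k$, $\ell_{k+1}$ and $\frac a2\sin2\theta_k$, respectively. Thus
\eqref{eq:tang} becomes
\begin{equation}\label{eq:ang}
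\ell_{k+1}-(1-\delta)\ell_k+\tfrac a2s_k\sin2\theta_k=0 ,
\end{equation}
and we have
\begin{equation}\label{eq:q}
q_k=(\sqrt{s_k}-\sqrt{s_{k-1}})^2+4\sqrt{s_{k-1}s_k}\,\sin^2(\phi_k/2).
\end{equation}

This system is contained in \eqref{eq:scheme} for all $1\le p<n$. Take
$\bA=\mathrm{diag}(0,\dots,0,\lambda,\dots,\lambda)$ with $p$ zeros, which is
in $\cA_\kappa$ if $1/\kappa\le\lambda\le1$. Start the first column and its
velocity in $\mathrm{span}(\be_1,\be_{p+1})$, and start column $j\ge2$ at
rest at a multiple of $\be_j$. By induction the columns stay in these
orthogonal invariant subspaces and $\bT_k,\bM_k$ are diagonal. Hence the
first column follows the planar system. A column started at $\be_j$ does not
move.

\section{A Lower Bound for Starts on the Manifold}

When the constraint is stiff, \eqref{eq:radial} suggests
$c_k\approx(q_{k+1}-q_k)/\sigma$. The planar iterates then behave like a
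pendulum that is too long while it accelerates and too short while it slows
down, and such a pendulum gains energy. We construct an exact orbit on which
this gain cancels the damping. The method is a Lyapunov--Schmidt splitting,
as for a Hopf bifurcation, with estimates that are uniform in all parameters.

\subsection{Periodic Orbits}

\begin{lemma}\label{lem:cycle}
There is an absolute constant $\varepsilon\in(0,1/2)$ with the following
property. Let
\[
0<\sigma\le4,\quad0<\Omega\le\varepsilon\sqrt\sigma,\quad
0<\Theta\le\varepsilon,\quad
0<\delta\le\varepsilon\,\Omega^4\Theta^2/\sigma .
\]
Then for some $a\in[\Omega^2/8,2\Omega^2]$ the planar system has a
nonconstant periodic solution with $\|\bx_0\|=1$,
$\|\bx_0-\be_1\|\le\Theta$ and $\|\bd_0\|\le\Omega\Theta$.
\end{lemma}

\begin{proof}
The constants below do not depend on $\varepsilon$, which is taken
sufficiently small.

\textit{Step 1: the period.} Write $\sigma=4\sin^2\alpha$ with
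$0<\alpha\le\pi/2$, so that $\Omega\le2\varepsilon\alpha$. As $N$ runs
through the integers in $[\pi/\Omega,2\pi/\Omega]$, the number $N\alpha/\pi$
moves in steps of at most $1/2$ over a range longer than $1$. Choose $N$ so
that it has distance at least $1/4$ from the integers, and put
$\omega=\pi/N$. Then $\Omega/2\le\omega\le\Omega\le2\varepsilon$ and
$\delta\le4\varepsilon^5\omega^2$. For even $j$, both $\alpha\pm j\omega/2$
have distance at least $\omega/4$ from
$\omega\mathbb Z\supset\pi\mathbb Z$. Hence
\begin{equation}\label{eq:nonres}
|\sigma-4\sin^2(j\omega/2)|
=4|\sin(\alpha-j\omega/2)\sin(\alpha+j\omega/2)|\ge\omega^2/\pi^2 .
\end{equation}

For a real $2N$-periodic sequence
$u_k=\sum_{-N<j\le N}\hat u_je^{ij\omega k}$ let
\[
|u|_m=\sum_j(1+|j|)^m|\hat u_j|,\qquad\nabla u_k=u_k-u_{k-1},
\]
and write $\cO_m$ for a bound in this norm. These norms are invariant under
shifts, dominate the maximum norm, and satisfy
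\[
|uv|_m\le|u|_m|v|_m,\quad|uv|_4\le8(|u|_4|v|_0+|u|_0|v|_4),\quad
|\nabla u|_{m}\le\omega|u|_{m+1}.
\]
In particular, power series can be estimated termwise.

If $q$ has only even harmonics, then \eqref{eq:radial} is solved by the real
sequence $c=\chi q$ with $\hat c_j=\chi_j\hat q_j$, where
\[
\chi_j=\frac{e^{ij\omega}-1-\delta}
{\sigma-4\sin^2(j\omega/2)+\delta(1-e^{-ij\omega})}.
\]
The numerator has modulus at most $\min\{3,(1+|j|)\omega\}$. By
\eqref{eq:nonres} the denominator has modulus at least $\omega^2/C$.
Therefore
\begin{equation}\label{eq:chi1}
|\chi q|_4\le C\omega^{-2}|q|_4,\qquad|\nabla\chi q|_0\le C|q|_4 .
\end{equation}
We also have, for all even $j$,
\begin{equation}\label{eq:chi2}
|\sigma\chi_j-ij\omega|\le C\varepsilon\omega(1+|j|)^4 .
\end{equation}
Indeed, if $|j|\omega\le\sqrt\sigma/2$, the numerator is
$ij\omega+\cO(\omega^2(1+j^2))$ and the denominator differs from $\sigma$ by
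at most $\sigma\min\{1/2,\varepsilon^2(1+j^2)\}$. Otherwise
$\sigma<4j^2\omega^2$ and $|j|>1/(2\varepsilon)$, so
$|\sigma\chi_j|+|j|\omega\le C\omega|j|^3\le C\varepsilon\omega j^4$.

\textit{Step 2: a fixed point.} Put
$\vartheta_*=\sqrt{\sigma\delta}/\omega^2$, so that
$\vartheta_*\le4\sqrt\varepsilon\,\Theta\le\Theta/4$. Our unknowns are
\begin{itemize}
\item numbers $\vartheta\in[\vartheta_*/2,2\vartheta_*]$,
$\varphi\in[-\pi/4,\pi/4]$ and $\alpha_1,\alpha_2\in[-1,1]$,
\item a sequence $\xi$ with only odd harmonics $|j|\ge3$ and $|\xi|_5\le1$,
\item a sequence $\zeta$ with only even harmonics and $|\zeta|_4\le1$.
\end{itemize}
They range over a compact convex set of finite dimension. With
$\psi_k=\omega k+\varphi$ define
\begin{gather*}
\theta=\vartheta\cos\psi+\vartheta^2\xi,\qquad
c=\omega^2\vartheta^2\chi(\sin^2\psi+\zeta),\\
a=2-2\cos\omega+\omega^2\vartheta\alpha_1,\qquad
\tilde\delta=\omega\vartheta\alpha_2 .
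\end{gather*}
By \eqref{eq:chi1}, $|c|_4\le C\vartheta^2$ and
$|\nabla c|_0\le C\omega^2\vartheta^2$. So $s=1+c$ and $\theta$ define a
periodic sequence of nonzero vectors $\bx_k$. For this sequence
\[
\phi=-\omega\vartheta\big(\sin\psi+\cO_4(\varepsilon)\big),\qquad
\ell=\phi+\cO_4(\omega\vartheta^3).
\]
Moreover $|(\nabla\sqrt s)^2|_4\le C|\nabla c|_4|\nabla c|_0
\le C\omega^2\vartheta^4$. Hence \eqref{eq:q} gives
\[
q=\omega^2\vartheta^2(\sin^2\psi+\zeta^*),\qquad|\zeta^*|_4\le C\varepsilon,
\]
and $\zeta^*$ has only even harmonics. Let $\mathcal R$ be the left-hand side
of \eqref{eq:ang} with $\tilde\delta$ in place of $\delta$. It has only odd
harmonics. We have $\nabla\ell=\nabla^2\theta+\cO_3(\omega^2\vartheta^3)$ and
$\frac a2s\sin2\theta=a\theta+\cO_4(\omega^2\vartheta^3)$, so
\begin{gather*}
\frac{\mathcal R}{\omega^2\vartheta^2}
=\mathcal M(\xi,\alpha_1,\alpha_2)+\cO_3(\varepsilon),\\
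\mathcal M(\xi,\alpha_1,\alpha_2)_k
=\frac{\xi_{k+1}-2\xi_k\cos\omega+\xi_{k-1}}{\omega^2}
+\alpha_1\cos\psi_k-\alpha_2\sin\psi_k .
\end{gather*}
For $3\le|j|\le N$ we have $2\cos\omega-2\cos j\omega\ge j^2\omega^2/4$. So
$\mathcal M$ is a linear bijection onto the sequences with odd harmonics, and
$|\xi|_5+|\alpha_1|+|\alpha_2|\le C|\mathcal M(\xi,\alpha_1,\alpha_2)|_3$.
Consider the map
\begin{gather*}
\zeta\mapsto\zeta^*,\qquad
(\xi,\alpha_1,\alpha_2)\mapsto(\xi,\alpha_1,\alpha_2)
-\mathcal M^{-1}\big(\mathcal R/(\omega^2\vartheta^2)\big),\\
\varphi\mapsto[\varphi-c_0],\qquad
\vartheta\mapsto[\vartheta+\delta-\tilde\delta],
\end{gather*}
where $[\cdot]$ is the nearest point of the respective interval. It is
continuous, and the new $\zeta,\xi,\alpha_1,\alpha_2$ are $\cO(\varepsilon)$
in their norms. By Brouwer's theorem it has a fixed point. There $c=\chi q$,
so \eqref{eq:radial} holds, and \eqref{eq:ang} holds with $\tilde\delta$ in
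place of $\delta$.

\textit{Step 3: the fixed point has $c_0=0$ and $\tilde\delta=\delta$.}
Since $\zeta=\zeta^*=\cO_4(\varepsilon)$, \eqref{eq:chi2} gives
\begin{equation}\label{eq:cform}
c_k=\frac{\omega^3\vartheta^2}{\sigma}\big(\sin2\psi_k+\cO(\varepsilon)\big).
\end{equation}
If $\varphi=\pm\pi/4$, then $c_0$ has the sign of $\varphi$ and the map moves
$\varphi$ inwards. So $\varphi$ is interior, and $c_0=0$.

Now apply Lemma~\ref{lem:energy} with $\tilde\delta$. Since
$\tau_k^2=\gamma_k^2+c_{k-1}+c_k+c_{k-1}c_k$, we have
\[
\frac1{\tau_k}-\frac{s_k}{\gamma_k}
=-\frac{c_{k-1}+3c_k}2+\cO(\varepsilon\max_j|c_j|)
=-\frac{2\omega^3\vartheta^2}{\sigma}\big(\sin2\psi_k+\cO(\varepsilon)\big).
\]
The last expression also holds for $1/\tau_{k+1}-s_k/\gamma_{k+1}$. Both
$\ip{\bg_k}{\bb_k}$ and $\ip{\bg_k}{\bff_k}$ equal
$-\frac12\omega^3\vartheta^2(\sin2\psi_k+\cO(\varepsilon))$. Since
$|\ell_k|\le C\omega\vartheta$ and $|\nabla\ell_k|\le C\omega^2\vartheta$,
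the remainder in the lemma is $\cO(\omega^7\vartheta^4)$. This is
$\cO(\varepsilon\omega^6\vartheta^4/\sigma)$ because
$\omega\sigma\le8\varepsilon$. Altogether
\[
E_{k+1}-E_k=-2\tilde\delta\omega^2\vartheta^2
\big(\sin^2\psi_k+\cO(\varepsilon)\big)
+\frac{2\omega^6\vartheta^4}{\sigma}\big(\sin^22\psi_k+\cO(\varepsilon)\big).
\]
The sum over a period is zero, which gives
\[
\tilde\delta=\frac{\omega^4\vartheta^2}{\sigma}(1+\cO(\varepsilon))
=\delta\,\frac{\vartheta^2}{\vartheta_*^2}(1+\cO(\varepsilon)).
\]
At either end of its interval $\vartheta$ would thus be moved inwards. So
$\vartheta$ is interior and $\tilde\delta=\delta$, and $\bx_k$ solves
\eqref{eq:scheme}. It is nonconstant since $\vartheta>0$. Finally
$a=\omega^2(1+\cO(\varepsilon))$, $|\theta_0|\le2\vartheta\le\Theta$ and
$q_0\le2\omega^2\vartheta^2\le\Omega^2\Theta^2$.
\end{proof}

\subsection{Loss of Rank and the Lower Bound}

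Lemma~\ref{lem:cycle} says little when $\sigma$ is small. In that case the
constraint cannot stop a radial velocity.

\begin{lemma}\label{lem:break}
Let $0<u\le1$, $\delta\le u/8$ and $\sigma\le u^2/4$. For some
$u'\in(0,u]$ the planar system breaks down from $\bx_0=\be_1$,
$\bd_0=-u'\be_1$.
\end{lemma}
\begin{proof}
The iterates have the form $x_k\be_1$. If there is no breakdown for
$u'\in[0,u]$, then every $x_k$ is continuous and nonzero in $u'$. It equals
$1$ at $u'=0$, so it is positive. Take $u'=u$. Then
$w_1=-2\beta u-2u^2\le-2u$, and $w_{k+1}\le\beta w_k+\sigma$ by \eqref{eq:w}.
For $1\le k\le1+2/u$ it follows that
\[
w_k\le-2u\beta^{k-1}+(k-1)\sigma\le-2u+4\delta+2\sigma/u\le-u .
\]
By induction $x_k=x_{k-1}+w_k/(2x_{k-1})\le1-ku/2$ for these $k$. For
$k=\lceil2/u\rceil$ this is a contradiction.
\end{proof}

\begin{theorem}\label{thm:near}
There is an absolute constant $C_1$ such that the following holds for all
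$1\le p<n$, $\kappa\ge1$ and $0<r\le1$. If $h,\eta,\bK$ satisfy
\[
\cT<(r^2\kappa)^{2/3}/C_1 ,
\]
then there are $\bA\in\cA_\kappa$, a minimizer $\hat\bX$ and a start with
\[
\bX_0\in\St,\qquad\|\bX_0-\hat\bX\|\le r,\qquad\|\bV_0\|\le r,
\]
from which \eqref{eq:scheme} breaks down or is periodic and nonconstant. The
velocity $\bV_0$ need not be tangent to the manifold.
\end{theorem}
\begin{proof}
We have $h<2$ and $\sigma<4$. By \eqref{eq:rate},
$\cT^{-3}\le4h^4/(\kappa^2\delta)$. Together with $\cT\ge1$ this gives
\[
\delta<4r^4h^4/C_1^3,\qquad r^2\kappa>C_1^{3/2}.
\]
By Section~\ref{sec:plane} it suffices to treat the planar system. Put
$u=rh/2$. For large $C_1$ we have $\delta\le u/8$. If $\sigma\le u^2/4$, use
Lemma~\ref{lem:break} with $\lambda=1$.

Otherwise $\sigma>r^2h^2/16$. Take
$\Omega=\varepsilon\min\{\sqrt\sigma,h\}$ and $\Theta=\varepsilon r$ in
Lemma~\ref{lem:cycle}. For large $C_1$,
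\[
\varepsilon\Omega^4\Theta^2/\sigma=\varepsilon^7r^2\min\{\sigma,h^4/\sigma\}
\ge\varepsilon^7r^4h^4/64\ge\delta .
\]
The lemma gives a periodic orbit with $\|\bV_0\|\le\Omega\Theta/h\le r$. Its
eigenvalue $\lambda=a/h^2$ lies in $[\varepsilon^2r^2/128,2\varepsilon^2]$,
which is contained in $[1/\kappa,1]$ for large $C_1$.
\end{proof}

In particular, all parameters with $\cT=\cO(\sqrt\kappa)$ fail, for large
$\kappa$ and some $\bA\in\cA_\kappa$, within distance $\cO(\kappa^{-1/8})$ of
$(\hat\bX,\bzeros)$.

\section{Convergence from the Manifold for One Eigenvector}

We now show that the exponent $2/3$ is attained. In this section $p=1$ and
$\sigma=1$. We describe step $k$ by
\[
\by=\by_k,\qquad\bv=\bff_k/h,\qquad\bz=(c,w)=(c_k,w_{k+1}),
\]
and mark the next step by a prime. Put $t=h^2\|\bv\|^2=t_{k+1}$,
$\tau=1+c+w/2=\tau_{k+1}$ and $\gamma=\sqrt{1-t}$. By \eqref{eq:w},
$\bz'=\Phi(\bz)$, where $\Phi$ depends on $(t,\delta)$ and is given by
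\begin{equation}\label{eq:Phi}
q=\frac{t+w^2/4}{1+c},\qquad c'=c+w+q,\qquad w'=\beta w-2\delta q-c'.
\end{equation}
Since $\sqrt{s_k}\,\bx_{k+1}=\tau\by+h\bv$, we get with
$\tilde\bv=\bb_{k+1}/h$ and \eqref{eq:tang}
\begin{equation}\label{eq:slow}
\by'=\frac{\tau\by+h\bv}{\sqrt{\tau^2+t}},\quad
\tilde\bv=\frac{\tau\bv-h\|\bv\|^2\by}{\sqrt{\tau^2+t}},\quad
\bv'=\beta\tilde\bv-h(1+c')\bg(\by').
\end{equation}
Here $\|\tilde\bv\|=\|\bv\|$. The variables $\by,\bv$ are slow and $\bz$ is
fast. The damping $\delta$ will be as small as a multiple of $h^4$, so we
first show that the nonlinear terms in $\Phi$ have a favourable sign.

\subsection{The Constraint Oscillator}

\begin{lemma}\label{lem:planar}
For small $t,\delta\ge0$ the map $\Phi$ has a fixed point
$\bz_*=(-\delta q_*,-q_*)$, where $q_*=t+\cO(t^2)$ is smooth in $(t,\delta)$.
There is a smooth function $J(\bu)=J(\bu;t,\delta)$ of small $\bu\in\R^2$
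with $J\asymp\|\bu\|^2$, $\partial_{\bu}J=\cO(\|\bu\|)$,
$\partial_tJ=\cO(\|\bu\|^2)$ and
\[
J\big(\Phi(\bz_*+\bu)-\bz_*\big)\le\Big(1-\frac{\delta+t}2\Big)J(\bu).
\]
\end{lemma}
\begin{proof}
Let $q_*$ be the small root of $q(1-\delta q)=t+q^2/4$. Then $\bz_*$ is a
fixed point. Differentiating \eqref{eq:Phi} gives
\begin{equation}\label{eq:det}
\det\mathrm D\Phi=1-\delta-\frac{(1+\delta)q+\delta w}{1+c}.
\end{equation}
For $t=\delta=0$ the Jacobian at $\bz_*=\bzeros$ is
$\bL=\left(\begin{smallmatrix}1&1\\-1&0\end{smallmatrix}\right)$, with
eigenvalues $e^{\pm i\pi/3}$. We use the Neimark--Sacker normal form, see
\cite[Section~4.7]{Kuznetsov}: if a smooth family of planar maps has a fixed
point whose eigenvalue $\mu$ is near $e^{i\alpha}$, with $e^{ij\alpha}\ne1$
for $j=1,\dots,4$, then there is a local complex coordinate $\zeta$, smooth
in the parameters and vanishing at the fixed point, in which the map is
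$\zeta\mapsto\mu\zeta+b\,\zeta|\zeta|^2+\cO(|\zeta|^4)$. With $J=|\zeta|^2$
the map therefore takes $J$ to
\[
|\mu|^2J+\Gamma J^2+\cO(J^{5/2}),
\]
where $\Gamma$ is continuous in $(t,\delta)$. By \eqref{eq:det},
$|\mu|^2=1-\delta-t+\cO(t^2)$.

It remains to show that $\Gamma<0$ at $t=\delta=0$. Otherwise the image of
$\{J\le\epsilon\}$ would contain $\{J\le\epsilon-C\epsilon^{5/2}\}$, and this
set would lose an area of at most $\cO(\epsilon^{5/2})$. By \eqref{eq:det}
the area lost is the integral of $w^2/(4(1+c)^2)$ over the set, which is at
least $\epsilon^2/C$. For small $\epsilon$ this is a contradiction.
\end{proof}

\subsection{Convergence}

The proof uses two standard devices, an approximate slow manifold and a
corrected energy, see, e.g., \cite{HLW}.

\begin{theorem}\label{thm:nearup}
There is an absolute constant $\varepsilon_0>0$ such that the following
holds. Let $p=1$, $0<\eta\le1$, $0<h\le\varepsilon_0\eta^{1/3}$ and
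$\bK=h^{-2}$. Then \eqref{eq:scheme} converges for every $\bA\in\cA_\kappa$
from every start with $\|\bX_0\|=1$ and $\|\bV_0\|\le1$. The choice
$\eta=\kappa^{-1/2}$, $h=\varepsilon_0\kappa^{-1/6}$ gives
$\cT\le2\kappa^{2/3}/\varepsilon_0$.
\end{theorem}

\begin{proof}
The last claim follows from Lemma~\ref{lem:rate}, since
$\delta^2=h^2/\kappa$. For the first claim note that
\begin{equation}\label{eq:small}
\delta\le h\le\varepsilon_0,\qquad h^4\le\varepsilon_0^3\delta .
\end{equation}
Put $\varrho=\|\bv\|+\|\bg(\by)\|$ and $m=\|\bv\|+h$.

We regard \eqref{eq:Phi} and \eqref{eq:slow} as formulas for
$(\by,\bv)\in\R^n\times\R^n$ and $\|\bz\|\le1/100$. Call a function of these
variables \textit{regular} if, on each ball in $(\by,\bv)$ and for small $h$,
it is smooth and each derivative, including the zeroth, has operator norm
bounded independently of $n,\bA,h,\eta$. Let $\cI$ be the class of regular
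functions that are $\cO(\varrho)$. It is closed under multiplication by
regular functions. By \eqref{eq:slow}, $\by'-\by$ and $\bv'-\bv$ belong to
$h\cI$. Hence $\varrho'\le C\varrho$, $m'\le Cm$, $|t'-t|\le Ch^3m$, and
\begin{equation}\label{eq:diff}
f(\by',\bv')-f(\by,\bv)\in h\cI\quad\text{for every regular }f .
\end{equation}

\textit{Step 1: the slow manifold.} For a function $\bar\bz(\by,\bv)$ define
the defect
\[
D(\bar\bz)=\Phi(\bar\bz)-\bar\bz(\by',\bv')\big|_{\bz=\bar\bz}.
\]
Start with $\bar\bz_0=\bz_*(t,\delta)\in h^2\cI$. Its defect
$\bz_*(t,\delta)-\bz_*(t',\delta)$ is in $h^3\cI$ and is $\cO(h^3m)$. Let
$\bar\bz_{j+1}=\bar\bz_j+\Delta$ with
$\Delta=(\bI-\bL)^{-1}D(\bar\bz_j)$. Then
\begin{align*}
D(\bar\bz_{j+1})={}&\big[\Phi(\bar\bz_j+\Delta)-\Phi(\bar\bz_j)
 -\bL\Delta\big]
 -\big[\Delta(\by',\bv')\big|_{\bz=\bar\bz_{j+1}}-\Delta\big]\\
&-\big[\bar\bz_j(\by',\bv')\big]_{\bz=\bar\bz_j}^{\bz=\bar\bz_{j+1}} .
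\end{align*}
If $\Delta\in h^i\cI$, then each bracket is in $h^{i+1}\cI$. For the first,
$\mathrm D\Phi-\bL$ is $h$ times a regular function along the segment. For
the second, use \eqref{eq:diff}. For the third, $\partial_{\bz}(\by',\bv')$
is $h$ times a regular function. So $\bar\bz=\bar\bz_2\in h^2\cI$ satisfies
\[
D(\bar\bz)\in h^5\cI,\quad\bar\bz=\bz_*+\cO(h^3m)=(0,-t)+\cO(h^3),\quad
\mathrm D\bar\bz=\cO(h^2m).
\]

Put $\bu=\bz-\bar\bz(\by,\bv)$. From now on we consider states of the
iteration in the region
\begin{equation}\label{eq:region}
\|\bv\|\le B,\qquad\|\bu\|\le Bh ,
\end{equation}
where the absolute constant $B$ is fixed in Step~3. Until then the constants,
and the required smallness of $\varepsilon_0$, may depend on $B$. We have
\[
\bu'=\Phi(\bar\bz+\bu)-\Phi(\bar\bz)+D(\bar\bz)
-\big[\bar\bz(\by',\bv')\big]_{\bz=\bar\bz}^{\bz=\bar\bz+\bu},
\]
and the properties of $\bar\bz$ give
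\begin{equation}\label{eq:u}
\bu'=\Phi(\bz_*+\bu)-\bz_*+\cO(h^3m\|\bu\|+h^5\varrho).
\end{equation}
Errors will be compared with
\[
\cE=hm\|\bu\|^2+h^4\varrho^2 .
\]
Note that $h^2\|\bu\|^2\le\cE$ and $h^3\varrho\|\bu\|\le\cE$.
Lemma~\ref{lem:planar}, \eqref{eq:u} and $|t'-t|\le Ch^3m$ give
\begin{equation}\label{eq:J}
h^{-2}(J'-J)\le-\tfrac12\big(\delta h^{-2}+\|\bv\|^2\big)J+C\cE .
\end{equation}

\textit{Step 2: the energy.} Let $E=E_{k+1}/h^2$. By \eqref{eq:U},
$E=\ip{\by}{\bA\by}+\|\bv\|^2+\cO(h)$. Since
$\bv'=\beta\tilde\bv+\cO(h\varrho)$ and $\beta\ge0$, Lemma~\ref{lem:energy}
at step $k+1$ gives
\begin{gather*}
E'-E\le-\delta\|\bv\|^2+hW+C(\delta h+h^5)\varrho^2,\\
W=\ip{\bg(\by')}{\tilde\bv}\Big(\frac1\tau-\frac{1+c'}\gamma\Big)
+\ip{\bg(\by')}{\bv'}\Big(\frac1{\tau'}-\frac{1+c'}{\gamma'}\Big).
\end{gather*}
The function $W$ is regular. At $\bz=\bar\bz$ we have $\bz=(0,-t)+\cO(h^3)$
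and $\bz'=(0,-t')+\cO(h^3)$. There both large parentheses are $\cO(h^3)$, so
$W=\cO(h^3\varrho^2)$. The vectors $\tilde\bv,\bv'$ and their derivatives in
$\bz$ are $\cO(\|\bv\|+h\varrho)$, which is $\cO(\min\{\varrho,m\})$. The same
bound then holds for the derivatives of $W$ in $\bz$. Thus
$\ba=\partial_{\bz}W|_{\bz=\bar\bz}$ is in $\cI$ and is $\cO(m)$, and
Taylor's formula gives
\begin{equation}\label{eq:E}
E'-E\le-\delta\|\bv\|^2+h\ip{\ba}{\bu}+C(\cE+\delta h\varrho^2).
\end{equation}

We remove the term that is linear in $\bu$. Let
$\bL_*=\mathrm D\Phi(\bz_*)$, so that $(\bL_*-\bL)/h$ is regular. For a
function $\bar\ba(\by,\bv)$ define
\[
D^*(\bar\ba)=\ba-\bar\ba+\bL_*^\top\bar\ba(\by',\bv')\big|_{\bz=\bar\bz}.
\]
Adding $\Delta=(\bI-\bL^\top)^{-1}D^*(\bar\ba)$ to $\bar\ba$ changes this
defect into
\[
(\bL_*-\bL)^\top\Delta
+\bL_*^\top\big(\Delta(\by',\bv')\big|_{\bz=\bar\bz}-\Delta\big),
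\]
which gains a factor $h$ by \eqref{eq:diff}. Two such steps from
$\bar\ba=\bzeros$ give $\bar\ba\in\cI$ with $\bar\ba=\cO(m)$ and
$D^*(\bar\ba)\in h^2\cI$. The actual value $\bar\ba'=\bar\ba(\by',\bv')$ is
$\cO(\min\{\varrho,m\})$, and it differs by $\cO(h\|\bu\|)$ from its value at
$\bz=\bar\bz$. By \eqref{eq:u},
$\bu'=\bL_*\bu+\cO(\|\bu\|^2+h^3\|\bu\|+h^5\varrho)$. It follows that
\begin{equation}\label{eq:corr}
h\ip{\ba}{\bu}+h\ip{\bar\ba'}{\bu'}-h\ip{\bar\ba}{\bu}
=h\ip{D^*(\bar\ba)}{\bu}+\cO(\cE)=\cO(\cE).
\end{equation}

\textit{Step 3: a Lyapunov function.} We have
$\bg(\by')=\bg(\by)+\cO(h\|\bv\|)$ and $\tilde\bv=\bv+\cO(h\|\bv\|^2)$. So
\eqref{eq:slow} and $\delta\le h$ give, for some $C_0\ge1$,
\begin{equation}\label{eq:vir}
\ip{\bg(\by')}{\bv'}-\ip{\bg(\by)}{\bv}
\le-\tfrac h2\|\bg(\by)\|^2+C_0h\|\bv\|^2 .
\end{equation}
Define
\[
\mathcal V=E+h\ip{\bar\ba}{\bu}+h^{-2}J+\frac{\eta}{2C_0}\ip{\bg(\by)}{\bv},
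\quad
\mathcal D=\delta\varrho^2+\big(\delta h^{-2}+\|\bv\|^2\big)\|\bu\|^2 .
\]
Combining \eqref{eq:J}--\eqref{eq:vir} gives
$\mathcal V'-\mathcal V\le-\mathcal D/C+C(\cE+\delta h\varrho^2)$. By
\eqref{eq:small},
\[
hm\le\varepsilon_0\|\bv\|^2+2h^2/\varepsilon_0
\le2\varepsilon_0(\|\bv\|^2+\delta h^{-2}),
\]
and hence $\cE+\delta h\varrho^2\le2\varepsilon_0\mathcal D$. For small
$\varepsilon_0$ we conclude that $\mathcal V'-\mathcal V\le-\mathcal D/C$ in
the region \eqref{eq:region}.

In that region, again for small $\varepsilon_0$,
\[
\big|\mathcal V-\|\bv\|^2-h^{-2}J\big|\le2+\|\bv\|/2 .
\]
At $k=0$ we have $\|\bv\|\le2$, $c=0$ and $|w|\le2h+2h^2$, so
$\|\bu\|\le3h$. The constants in $J\asymp\|\bu\|^2$ do not depend on $B$.
Hence there is $B_0\ge3$, independent of $B$, such that $\|\bv\|\le B_0$ and
$\|\bu\|\le B_0h$ at every state in \eqref{eq:region} where $\mathcal V$ is
at most its initial value. Take $B=3B_0$. From such a state,
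\eqref{eq:slow} and \eqref{eq:u} give $\|\bv'\|\le B_0+\cO(h)$ and
$\|\bu'\|\le2B_0h+\cO(h^2)$, so the next state is in \eqref{eq:region}. By
induction all states are.

Therefore the sum of $\mathcal D$ over all steps is finite, and
$\varrho\to0$, $\bu\to\bzeros$. Since $\bar\bz\in h^2\cI$, also
$\bz\to\bzeros$. Thus $c_k$, $q_k$ and $\bg(\by_k)$ tend to zero.
\end{proof}

\section{Starts far from the Manifold}

\subsection{Divergence}

Far from the manifold, the condition $Z_k\ge0$ limits the sum of the squared
steps. A weakly damped oscillation exceeds this limit.

\begin{lemma}\label{lem:far}
There are absolute constants $\theta_0>0$ and $C_2\ge1$ with the following
property. Let $0<a\le1$, $\delta\le a/C_2$ and $R\ge\sqrt{C_2\sigma}/\delta$.
From $\bx_0=R(\cos\theta_0,\sin\theta_0)^\top$, $\bd_0=\bzeros$, the planar
system breaks down or reaches $Z_k<0$.
\end{lemma}
\begin{proof}
Assume that neither happens. The constants below do not depend on $\theta_0$
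or $C_2$, provided that $C_2$ is large. Divide $s_k,q_k,w_k,\tau_k,\ell_k,Z_k$
by $R^2$ and keep their names. Then \eqref{eq:Z}, \eqref{eq:ang},
\eqref{eq:q} and $s_k=s_{k-1}+w_k+q_k$ still hold, $s_{-1}=s_0=1$, and
\[
Z_k=w_k+(2\delta+\sigma)s_{k-1}+\iota,\qquad
\iota=\sigma/(\delta R^2)\le\delta/C_2 .
\]

We first bound the lengths. By \eqref{eq:Z},
$Z_1=2\delta+(1+\delta)\iota\le3\delta$, and $Z_2\ge0$ forces
$\sigma\le3\delta$. Let $N=\lceil1/\delta\rceil$. For $1\le k\le3N$ we get
$0\le Z_k\le C\delta$ and
$2\delta^2s_{k-1}\le(1+\delta)Z_k-Z_{k+1}$. Summing gives
$\sum_{k=0}^{3N-1}s_k\le CN$. Since $|w_k|\le C\delta(1+s_{k-1})$, also
$\sum_{k=1}^{3N}|w_k|\le C$. Some $j\in[2N,3N)$ has $s_j\le C$, and
$\sum_{k=1}^jq_k=s_j-1-\sum_{k=1}^jw_k$. Furthermore $Z_k\ge0$ gives
$s_k\ge(1-5\delta)s_{k-1}-\iota$, so $s_k\ge(1-5\delta)^k-k\iota$. We
conclude that, for $0\le k\le2N$,
\begin{equation}\label{eq:budget}
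\sum_{j=1}^{2N}q_j\le C,\quad s_k\asymp1,\quad|w_k|\le C\delta,\quad
|s_k-s_{k-1}|\le C\delta+q_k .
\end{equation}
In particular $\tau_k>0$. So we may take $|\phi_k|<\pi/2$, and then
$\phi_k^2\le Cq_k$ by \eqref{eq:q}.

Next we show that the oscillation persists for $N$ steps. Put
\[
H_k=\phi_k^2+a\theta_k^2,\qquad e_k=U_k+2-2\cos\phi_k,
\]
where $U_k=a\sin\theta_{k-1}\sin\theta_k/\cos\phi_k$. Let $k<N$, and assume
that $H_k/a$ is below a small absolute constant. Solving \eqref{eq:ang} for
$\ell_{k+1}$ and for $\ell_k$ shows that $H_{k+1}\asymp H_k$. The quadratic
part of $e_k$ is $H_k-a\theta_k\phi_k$, and $|a\theta_k\phi_k|\le H_k/2$. So
$e_k\asymp H_k$, and likewise $e_{k+1}\asymp H_{k+1}$. By \eqref{eq:U} and
Taylor expansion,
\begin{align*}
e_{k+1}-e_k={}&\big(\sin\phi_{k+1}-\sin\phi_k+\tfrac a2\sin2\theta_k\big)
(\tan\phi_k+\tan\phi_{k+1})\\
&+\cO(\phi_k^4+\phi_{k+1}^4).
\end{align*}
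Dividing \eqref{eq:ang} by $s_k$ and using \eqref{eq:budget} bounds the first
factor by $C(\delta+q_k+q_{k+1})(|\phi_k|+|\phi_{k+1}|)$. Hence
\[
|\log e_{k+1}-\log e_k|\le C(\delta+q_k+q_{k+1}).
\]
The right-hand sides for $k<N$ have sum at most $C$. If $\theta_0$ is a small
enough absolute constant, induction shows that the smallness assumption
persists and that $H_k\asymp a\theta_0^2$ for all $k\le N$.

Finally, multiplying \eqref{eq:ang} by $\theta_k$ gives
\[
\ell_{k+1}\theta_k-\ell_k\theta_{k-1}
=\ell_k\phi_k-\delta\ell_k\theta_k-\tfrac a2s_k\theta_k\sin2\theta_k .
\]
We sum over $1\le k\le N$. Since $\sum\phi_k^2\le C\sum q_k\le C$, we get
$a\sum\theta_k^2\le C$. Thus $Na\theta_0^2\le C\sum H_k\le C$, that is,
$a\le C\delta/\theta_0^2$. For large $C_2$ this contradicts
$\delta\le a/C_2$.
\end{proof}

\begin{theorem}\label{thm:far}
Let $1\le p<n$ and $\kappa\ge1$. If $h,\eta,\bK$ satisfy
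\[
\cT<\kappa/(8C_2),
\]
then there are $\bA\in\cA_\kappa$ and $\bQ\in\St$ with the following
property. For every $R\ge\sqrt{C_2\bK_{11}}/\eta$, the iteration from
$\bX_0=R\bQ$, $\bV_0=\bzeros$ breaks down or diverges exponentially, as in
\eqref{eq:div}.
\end{theorem}
\begin{proof}
Since $\cT\ge1$ we have $\kappa>8$, so we may take $\lambda=1/4$ in
Section~\ref{sec:plane}. Then $a=h^2/4<1$, and \eqref{eq:rate} gives
$\delta\le2h^2\cT/\kappa<a/C_2$. Let $\bQ$ have the columns
$\be_1\cos\theta_0+\be_{p+1}\sin\theta_0,\be_2,\dots,\be_p$, and apply
Lemmas~\ref{lem:far} and~\ref{lem:barrier}.
\end{proof}

The condition $Z_k<0$ is open. So when this start diverges, all starts in a
neighbourhood of it diverge or break down as well.

\subsection{Convergence for One Eigenvector}

\begin{theorem}\label{thm:farup}
Let $p=1$, $h=1/10$, $\eta=10$ and $\bK=1$. Then $\cT=100\kappa$, and
\eqref{eq:scheme} converges for every $\bA\in\cA_\kappa$ from every start
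with $\|\bX_0\|\ge1$ and $\bV_0=\bzeros$.
\end{theorem}
\begin{proof}
Here $\beta=0$ and $\sigma=h^2=1/100$. The roots of $P_a$ are $0$ and $1-a$,
which gives $\cT$. With $\mu_k=(q_k+\sigma c_k/2)/s_k$, equations
\eqref{eq:w} and \eqref{eq:tang} give
\[
\bd_{k+1}=-\mu_k\bx_k-\sigma\sqrt{s_k}\,\bg(\by_k),\qquad
s_{k+1}=(1-\sigma)s_k+\sigma+q_{k+1}-2q_k .
\]
We claim that $s_k\ge1/2$ and $q_k\le3\sigma^2s_k$. This holds for $k=0$. If
it holds for $k$, then $|\mu_k|\le\sigma$. Hence
$q_{k+1}\le2\sigma^2s_k$ and $s_{k+1}\ge(1-\sigma)^2s_k$, which gives
$q_{k+1}\le3\sigma^2s_{k+1}$. Moreover
\[
(1-\sigma-6\sigma^2)s_k+\sigma\le s_{k+1}\le(1-\sigma+2\sigma^2)s_k+\sigma .
\]
This proves the claim and shows that $\limsup s_k<2$.

We have $\bx_{k+1}=(\alpha_k\bI-\sigma\bA)\bx_k$ for scalars with
$|\alpha_k-1|\le2\sigma$. As in the power method, $\by_k$ tends to an
eigenvector for the smallest eigenvalue represented in $\bx_0$. So
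$\bg(\by_k)\to\bzeros$. Put $\bar q=\limsup q_k\le6\sigma^2$ and
$\bar c=\limsup|c_k|$. The recursion for $s_k$ gives
$\sigma\bar c\le2\bar q$. The formula for $\bd_{k+1}$ then gives
$\bar q\le2(\bar q+\sigma\bar c/2)^2\le8\bar q^2$. Hence $\bar q=\bar c=0$.
\end{proof}

\section{Summary and Outlook}

For one eigenvector, the best asymptotic cost of \eqref{eq:scheme} with
constant parameters has order $\kappa^{1/2}$ locally, $\kappa^{2/3}$ for
starts on the manifold with velocity of norm at most $1$, and $\kappa$ for
distant starts at rest. The lower bounds hold for all $p<n$ and all symmetric
$\bK$ with positive entries. Our examples are also Procrustes problems with
zero right-hand side. Lemma~\ref{lem:barrier} uses only \eqref{eq:force}, so
for any objective a negative $Z_k$ certifies that a run will fail.

We have not proved the matching convergence theorems for $p>1$.
Theorem~\ref{thm:nearup} gives stationarity in the limit, which need not be
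optimality, and we have not estimated the initial phase before the asymptotic
rate applies. We also do not claim that the periodic orbits are attracting.

Theorem~\ref{thm:near} needs a nonzero initial velocity, and the best
exponent for starts that are both on the manifold and at rest remains open.
Our lower bounds do not cover variable parameters, a separate damping for the
constraints, or other integrators. Equation \eqref{eq:radial} suggests that
such variants should aim to remove the forcing of the constraints by the
kinetic energy.

\begin{thebibliography}{99}

\bibitem{AP} P.~Ablin and G.~Peyr\'e, Fast and accurate optimization on the
orthogonal manifold without retraction, arXiv:2102.07432, 2021.

\bibitem{ACR} U.~M. Ascher, H.~Chin and S.~Reich, Stabilization of DAEs and
invariant manifolds, \textit{Numer. Math.} 67 (1994), 131--149.

\bibitem{Baumgarte} J.~Baumgarte, Stabilization of constraints and integrals
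of motion in dynamical systems, \textit{Comput. Methods Appl. Mech. Engrg.} 1
(1972), 1--16.

\bibitem{DuShi} Q.~Du and B.~Shi, Convergence analysis of the discrete
constrained saddle dynamics and their momentum variants, arXiv:2601.22341,
2026.

\bibitem{GTD} B.~Goujaud, A.~Taylor and A.~Dieuleveut, Provable
non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.

\bibitem{GOOB} M.~Gulliksson, A.~Oleynik, M.~\"Ogren and
R.~Bakhshandeh-Chamazkoti, Linear algebra problems solved by using damped
dynamical systems on the Stiefel manifold, arXiv:2510.10535, 2025.

\bibitem{HLW} E.~Hairer, C.~Lubich and G.~Wanner, \textit{Geometric Numerical
Integration}, 2nd ed., Springer, 2006.

\bibitem{Verlet} Heavy-ball acceleration beyond quadratics via Verlet
energies, arXiv:2612.10227, 2026.

\bibitem{Kuznetsov} Yu.~A. Kuznetsov, \textit{Elements of Applied Bifurcation
Theory}, 3rd ed., Springer, 2004.

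\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard, Analysis and design of
optimization algorithms via integral quadratic constraints, \textit{SIAM J.
Optim.} 26 (2016), 57--95.

\bibitem{PT} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}, Exact
(non-)accelerations of heavy-ball discretizations, arXiv:2611.13584, 2026.

\bibitem{Polyak} B.~T. Polyak, Some methods of speeding up the convergence of
iteration methods, \textit{USSR Comput. Math. Math. Phys.} 4 (1964), no.~5,
1--17.

\bibitem{Landom} Y.~Zeng, Q.~Deng, D.~Ge and Y.~Ye, Infeasible momentum
orthogonalized methods for optimization on the Stiefel manifold,
arXiv:2610.41406, 2026.

\end{thebibliography}
\end{document}
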